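\documentclass{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Horizon-Free Regret for Procedural Fairness\\ in Multi-Agent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit policy shared by $N$ agents is procedurally fair if each agent directs an equal share of it to their favourite arms. Caiata, Blair and Larson learn the favourite sets, ties included, with a regret bound that is polynomial in the horizon. We remove the horizon and determine the optimal rate. With $K$ arms, smallest gap $\Delta$ and failure probability $\delta$, the number of rounds with a wrong favourite set is $O\bigl((K\ln(NK/\delta)+\ln\ln(e/\Delta))/\Delta^2\bigr)$. If every procedurally unfair round is charged as well, the regret is $O\bigl((K\ln K+NK\ln(1/\delta)+N\ln\ln(e/\Delta))/\Delta^2\bigr)$. These are the endpoints of one bound that covers every tolerance for unfairness. We match it from below, up to a universal constant, at a density-one set of dyadic gaps. We also determine the optimal expected number of wrong rounds. Finally, we show that no horizon-free bound is possible if the policies must lie in the procedural core.
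\end{abstract}

\section{Introduction}

A group that promises each member an equal say must first find out what each member wants. When preferences are learned from experience, the group has to experiment, and an experiment is a collective decision like any other. How long must the promise go unmet? And can the experiments themselves respect it?

Caiata, Blair and Larson \cite{CBL} give a model in which to ask these questions. In their multi-agent multi-armed bandit (MA-MAB), a policy is \emph{procedurally fair} when it splits into $N$ equal shares, each supported on one agent's favourite arms. Their regret $R^{\PF}(T)$ counts the rounds in which some agent's favourite set is estimated incorrectly. Their main learning result \cite[Theorem 2]{CBL} is that, for parameters $\gamma\in(0,1)$ and $\alpha\ge1$, with high probability,
\begin{equation}\label{eq:old}
R^{\PF}(T)=O\left(K+\frac{T^\gamma}{\gamma}+\left(\frac{(1+\alpha)^2\gamma K\ln(NKT)}{\Dm^2}\right)^{1/\gamma}\right),
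\end{equation}
where $\Dm$ is the smallest gap between a favourite and a non-favourite arm.

The difficulty comes from ties. No finite sample certifies that two arms are equally good, so a learner must keep checking an apparent tie forever. Since $R^{\PF}$ does not look at the policy played, one can make it bounded by sampling uniformly forever and using the confidence intervals of \cite{JMNB}. This gives $O(K\Dm^{-2}\ln(NK\ln(e/\Dm)/\delta))$. That rate is not optimal, and such a learner need never play a fair policy.

We therefore bound a stronger regret $R_\eta$. It counts, over an infinite horizon, the rounds in which a favourite set is wrong \emph{or} the policy played has procedural fairness score below $1-\eta$. The case $\eta=1$ is the regret of \cite{CBL}, and $\eta=0$ demands exact fairness. With $s:=\max\{1,\eta N\}$, the optimal rate is
\begin{equation}\label{eq:H}
H_\eta(\Delta):=\frac{1}{\Delta^2}\left[K\ln K+\frac Ns\left(K\ln\frac s\delta+\ln\ln\frac e\Delta\right)\right].
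\end{equation}
Our results are the following.
\begin{itemize}
\item An algorithm, given neither the horizon nor the gap, with $R_\eta=O(H_\eta(\Dm))$ with probability $1-\delta$ (Theorem~\ref{thm:main}).
\item A matching lower bound, with a constant independent of $N,K,\eta,\delta$ and $\Delta$ (Theorem~\ref{thm:lower}). The iterated logarithm is needed at a density-one set of dyadic gaps, and the other terms at every sufficiently small gap.
\item The optimal \emph{expected} number of mismatches, which has order $(K\ln(NK)+\ln(1/\Delta))/\Delta^2$ (Theorems~\ref{thm:exp} and~\ref{thm:explower}).
\item A separation between procedural fairness and the procedural core. The number of rounds outside the core has no horizon-free bound, and for that quantity the exponents in \eqref{eq:old} are optimal (Theorem~\ref{thm:core} and Corollary~\ref{cor:core}).
\end{itemize}

\noindent{\bf Related Work}

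Fair MA-MABs were studied with outcome-based objectives by Hossain, Micha and Shah \cite{HMS}. The procedural model, score and core are from \cite{CBL}, and we know of no later improvement of \eqref{eq:old}. Joseph et al.\ \cite{JKMR} showed, for a different fairness notion, that fairness in every round can slow learning. Xu \cite{Xu} studies balanced sampling of Pareto-optimal arms and finds a higher cost when the Pareto set is unstable under perturbation. Ties play a similar role in our result on the core.

In pure exploration, Chen et al.\ \cite{CKCT} identify the best arm of every objective, with instance-wise optimal sample complexity as $\delta\to0$ when best arms are unique. Truong \cite{Truong} allows several optimal arms and seeks any one of them. We need the whole set, so our learner cannot stop. This places the problem closer to testing with finitely many errors \cite{Cover,DP} and to multi-armed sequential testing \cite{SWJ}.

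Several of our tools come from best-arm identification. We adapt median elimination \cite{EMM}, run it at geometrically shrinking scales as in \cite{KKS}, and separate search from verification as in \cite{Karnin}. The iterated logarithm goes back to Farrell \cite{Farrell}. Chen and Li \cite{CL} showed that it can be made additive by spending confidence only when eliminations occur, and proved its necessity by considering disjoint ranges of stopping times. We use both ideas; see \cite{AKL,YZZ} for the recent resolution of their gap-entropy conjecture. A $K\ln K$ term is known to be necessary in top-$k$ identification \cite{SJR}. Our contribution is to carry out the search within the agents' own shares of the policy, and to determine what this costs.

\section{Multi-Agent Multi-Armed Bandits}

There are $N\ge2$ agents and $K\ge2$ arms. Each pull of arm $k$ reveals a fresh, independent reward vector in $[0,1]^N$, drawn from a fixed distribution with means $(\mu^*_{i,k})_{i\in[N]}$. The coordinates of one vector may be dependent. A \emph{policy} is a distribution $P=(p_1,\dots,p_K)$ on $[K]$, and $e_k$ is the policy that always pulls arm $k$.

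\begin{definition}[Favourite Sets and Gap]
Agent $i$'s favourite set is $F_i:=\arg\max_k\mu^*_{i,k}$, and $F:=(F_1,\dots,F_N)$ is the true \emph{profile}. The gap $\Dm$ is the minimum of $\mu^*_{i,j}-\mu^*_{i,k}$ over $i\in[N]$, $j\in F_i$ and $k\notin F_i$. If there is no such triple, we set $\Dm:=1$.
\end{definition}

\begin{definition}[Decision Share]
The decision share of agent $i$ is $\beta_i(P):=\sum_{k\in F_i}p_k$. A \emph{Nash policy} for $F$ is a maximizer of $\prod_i\beta_i(P)$.
\end{definition}

In round $t$, the learner announces a profile $\hat F^t$ and a policy $P_t$. An arm is then drawn from $P_t$, and its reward vector is observed. Throughout, $\delta\in(0,1/8]$ and $\eta\in[0,1]$. The letters $c$ and $C$, and the $O(\cdot)$ notation, stand for universal positive constants.

\section{Procedural Fairness During Learning}

\begin{definition}[Procedural Fairness Score \cite{CBL}]
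The score $\PF(\mu^*,P)$ is the maximum of $\sum_{i,k}y_{i,k}$ over $y\ge0$ such that $y_{i,k}=0$ for $k\notin F_i$, $\sum_ky_{i,k}\le1/N$ for each $i$, and $\sum_iy_{i,k}\le p_k$ for each $k$. A policy is procedurally fair if its score is $1$.
\end{definition}

\begin{definition}[Regret with Tolerance $\eta$]
\[
R_\eta:=\sum_{t=1}^\infty\one\bigl\{\hat F^t\ne F\ \text{ or }\ \PF(\mu^*,P_t)<1-\eta\bigr\}.
\]
\end{definition}

The regret of \cite{CBL} is $R^{\PF}(T)=K+\sum_{t=K+1}^T\one\{\hat F^t\neq F\}$. Hence $R^{\PF}(T)\le K+R_\eta$ for all $T$ and $\eta$.

\subsection{Illustrative Example}

Let $K=2$. Suppose agent 1 is indifferent and all others prefer arm 1. A learner cannot rule out that agent 1 slightly prefers arm 2, so it must keep pulling that arm. A fair policy can give arm 2 probability at most $1/N$, and a policy with score $1-\eta$ can give it at most $1/N+\eta$. Information about arm 2 thus arrives at a rate of order $s/N$, which explains the factor $N/s$ in \eqref{eq:H}. The Nash policy never pulls arm 2 at all.

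\subsection{Fair Exploration Guarantee}

For nonempty sets $S_1,\dots,S_N,V\subseteq[K]$, define
\[
\Pi\bigl((S_i)_i,V\bigr):=\frac{1-\eta/2}{N}\sum_{i=1}^N\Unif(S_i)+\frac\eta2\,\Unif(V).
\]
Each agent's share explores $S_i$, and the tolerance is spent on $V$.

\begin{proposition}\label{prop:fair}
If $S_i\subseteq F_i$ for every $i$, then $\PF(\mu^*,\Pi((S_i)_i,V))\ge1-\eta$.
\end{proposition}
\begin{proof}
Take $y_{i,k}=(1-\eta/2)/(N|S_i|)$ for $k\in S_i$ and $y_{i,k}=0$ otherwise. This is feasible and has total mass $1-\eta/2$.
\end{proof}

\section{Learning Procedural Fairness}

\subsection{Learning Algorithm}

Algorithm~\ref{alg:main} keeps a candidate set $\hat F_i$ for each agent and announces the current sets in every round. Phase $r$ works at precision $\epsilon_r:=2^{-r}$. Each agent first narrows their candidates to one apparently best and one apparently worst arm. A single agent's pair is then selected and audited. Only if the audit finds a difference does the learner sample uniformly and prune all the sets. The audit is the only step whose confidence level grows with $r$, and it involves only two arms.

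A \emph{block} is a run of rounds with a fixed policy. In the algorithm, $\hat\mu_{i,k}$ is agent $i$'s average reward from arm $k$ \emph{in the most recent block only}, and is $0$ if the arm was not drawn in it. Set
\[
q:=16s,\qquad a_\ell:=\lceil K/q^\ell\rceil,\qquad\lambda:=\ln(800s/\delta),
\]
\[
n_r:=\Bigl\lceil \frac{8NK}{s}\,4^r\lambda\Bigr\rceil,\qquad
n_r':=\Bigl\lceil \frac{4N}{s}\,4^r\ln\frac{24r^2}{\delta}\Bigr\rceil,\qquad
n_r'':=\Bigl\lceil K4^r\ln\frac{6N^2K^2}{\delta}\Bigr\rceil.
\]

\begin{algorithm}[t]
\caption{Learning Favourite Sets by Fair Audits}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $N$, $K$, tolerance $\eta$, failure probability $\delta$
\STATE $\hat F_i\gets[K]$ for all $i$
\FOR{$r=1,2,\dots$}
\STATE If every $\hat F_i$ is a singleton, \emph{commit}: play $\frac1N\sum_i\Unif(\hat F_i)$ forever
\STATE \textbf{Shortlist.} $S_i^+\gets\hat F_i$ and $S_i^-\gets\hat F_i$ for all $i$
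\FOR{$\ell=0,1,\dots$ while $q^\ell<K$}
\STATE Play $\Pi((S_i^+\cup S_i^-)_i,[K])$ for $\lceil2^{-\ell}n_r\rceil$ rounds
\STATE For each $i$, keep the $a_{\ell+1}$ arms of $S_i^+$ with largest $\hat\mu_{i,k}$ and the $a_{\ell+1}$ arms of $S_i^-$ with smallest $\hat\mu_{i,k}$ (keep all if there are fewer)
\ENDFOR
\STATE The lists are now singletons; write $S_i^+=\{j_i\}$ and $S_i^-=\{k_i\}$
\STATE \textbf{Select.} Play $\Pi((\{j_i,k_i\})_i,[K])$ for $n_r$ rounds
\STATE Choose $h\in\arg\max_i(\hat\mu_{i,j_i}-\hat\mu_{i,k_i})$
\STATE \textbf{Audit.} Play $\Pi((\{j_i,k_i\})_i,\{j_h,k_h\})$ for $n_r'$ rounds
\IF{$\hat\mu_{h,j_h}-\hat\mu_{h,k_h}>2\epsilon_r$ (an \emph{alarm})}
\STATE Delete $k_h$ from $\hat F_h$
\STATE \textbf{Prune.} Play $\Unif([K])$ for $n_r''$ rounds
\STATE $\hat F_i\gets\{k\in\hat F_i:\hat\mu_{i,k}\ge\max_{j\in\hat F_i}\hat\mu_{i,j}-2\epsilon_r\}$ for all $i$
\ENDIF
\ENDFOR
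\end{algorithmic}
\end{algorithm}

Empirical ties are broken arbitrarily. An alarm requires $j_h\ne k_h$, so candidate sets are never empty.

\subsection{Regret Analysis}

We prove a concentration bound for one block, and use it to show that no favourite is ever deleted. We then show that one sufficiently precise phase deletes all the remaining non-favourites. Call an estimate \emph{$\epsilon$-accurate} if it is within $\epsilon$ of the true mean.

\begin{lemma}[Block Concentration]\label{lm:block}
Condition on the history before a block that plays $P$ for $n$ rounds. For every $i$, $k$ and $0<\epsilon\le1/2$, the estimate $\hat\mu_{i,k}$ fails to be $\epsilon$-accurate with probability at most $2\exp(-np_k\epsilon^2)$.
\end{lemma}
\begin{proof}
The number $J$ of pulls of arm $k$ is binomial with parameters $n$ and $p_k$. The draws within the block do not depend on its rewards. Given $J$, Hoeffding's inequality therefore bounds the failure probability by $2e^{-2J\epsilon^2}$, which is also valid for $J=0$. Finally,
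\[
\EE e^{-2J\epsilon^2}\le\exp\bigl(-np_k(1-e^{-2\epsilon^2})\bigr)\le\exp(-np_k\epsilon^2),
\]
because $1-e^{-x}\ge x/2$ on $[0,1]$.
\end{proof}

Next we control every deletion in the infinite run. Let $\mathcal E$ be the event that, in every phase $r$, both estimates used in the audit and all estimates of the prune block, if there is one, are $\epsilon_r$-accurate.

\begin{lemma}[Safety]\label{lm:safe}
We have $\PP(\mathcal E)\ge1-2\delta/3$. On $\mathcal E$, the inclusions $F_i\subseteq\hat F_i$ always hold, and no alarm occurs once $\hat F=F$.
\end{lemma}
\begin{proof}
Each audited arm has probability at least $\frac1{4N}+\frac\eta4\ge\frac s{4N}$. By Lemma~\ref{lm:block}, the audit of phase $r$ is inaccurate with probability at most $\delta/(6r^2)$. These probabilities sum to less than $\delta/3$.

Every alarm deletes a candidate, so every run has at most $NK$ prune blocks. Given the history before the $m$th such block, one of its estimates is inaccurate with probability at most $2NK\cdot\delta/(6N^2K^2)$. Summing over $m\le NK$ gives $\delta/3$.

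On $\mathcal E$, an alarm implies $\mu^*_{h,j_h}>\mu^*_{h,k_h}$. The deleted candidate $k_h$ is then not a favourite of $h$, which is impossible if $\hat F=F$. In an accurate prune block, no estimate of agent $i$ exceeds that of one of their favourites by more than $2\epsilon_r$. So all favourites survive.
\end{proof}

The following lemma shows that the agents' shares suffice to find a nearly widest pair. Notice that $n_r$ contains no factor $\ln K$ or $\ln r$, and only $\ln s$ in place of $\ln N$.

\begin{lemma}[Finding a Witness]\label{lm:witness}
Condition on the history before a phase $r$ in which the algorithm does not commit. Let $w:=\max_i\max_{j,k\in\hat F_i}(\mu^*_{i,j}-\mu^*_{i,k})$. With probability at least $1-\delta/3$, the audited pair satisfies
\[
\mu^*_{h,j_h}-\mu^*_{h,k_h}\ge w-12\epsilon_r .
\]
\end{lemma}
\begin{proof}
Write $\epsilon=\epsilon_r$, and fix an agent $i$ attaining $w$.

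\emph{Shortlist.} At level $\ell$, each list has at most $a_\ell\le2K/q^\ell$ arms. We claim that every $k\in S_i^+\cup S_i^-$ has
\[
p_k\ge\frac{16^\ell s}{8NK}.
\]
For $\ell=0$ we have $p_k\ge\frac1{2NK}+\frac\eta{2K}\ge\frac s{2NK}$. For $\ell\ge1$, the agent's own share gives $p_k\ge\frac1{4Na_\ell}\ge\frac{q^\ell}{8NK}$, and $q^\ell\ge16^\ell s$. This proves the claim.

Call an arm \emph{bad} at level $\ell$ if $\hat\mu_{i,k}$ is not $2^{-\ell}\epsilon$-accurate. Since
\[
2^{-\ell}n_r\cdot\frac{16^\ell s}{8NK}\cdot4^{-\ell}\epsilon^2\ge2^\ell\lambda,
\]
Lemma~\ref{lm:block} shows that each listed arm is bad with conditional probability at most $2e^{-2^\ell\lambda}$.

Fix an arm of $S_i^+$ with the largest true mean. Suppose it is not bad, and that fewer than $a_{\ell+1}$ arms of $S_i^+$ are bad. Then either it is kept, or some arm that is not bad and has at least its estimate is kept. In both cases the largest true mean in $S_i^+$ falls by at most $2\cdot2^{-\ell}\epsilon$. By Markov's inequality and $a_\ell/a_{\ell+1}\le2q=32s$, the supposition fails with probability at most
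\[
2e^{-2^\ell\lambda}(1+32s)\le66s\,e^{-2^\ell\lambda}.
\]
The same argument applies to the smallest mean in $S_i^-$. Now sum over both lists and all levels, using $\sum_\ell e^{-2^\ell\lambda}\le2e^{-\lambda}$. Except with probability $264se^{-\lambda}$,
\begin{equation}\label{eq:short}
\mu^*_{i,j_i}-\mu^*_{i,k_i}\ge w-8\epsilon.
\end{equation}

\emph{Select.} Here we need every agent's two estimates to be accurate. An arm that matters to many agents is also sampled by many shares, and this pays for the union bound. Suppose arm $k$ belongs to the pairs of exactly $m\ge1$ agents. Then $p_k\ge\frac m{4N}+\frac\eta{2K}$, so
\[
n_rp_k\epsilon^2\ge\frac\lambda s(2mK+4\eta N)\ge\lambda+\frac{mK}s,
\]
where we used $mK+4\eta N\ge s$ and $\lambda\ge1$. The probability that one of these $m$ estimates of arm $k$ is not $\epsilon$-accurate is at most
\[
2m\,e^{-\lambda-mK/s}\le\frac sK\,e^{-\lambda},
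\]
since $xe^{-x}\le1/2$. Summing over arms, all the estimates used to choose $h$ are $\epsilon$-accurate except with probability $se^{-\lambda}$. In that case, the true difference of agent $h$'s pair is at least that of agent $i$'s pair minus $4\epsilon$.

Together with \eqref{eq:short}, this gives the conclusion, with failure probability at most $265se^{-\lambda}<\delta/3$.
\end{proof}

We need Lemma~\ref{lm:witness} in only one phase, which gives our main result.

\begin{theorem}\label{thm:main}
For every instance there is an integer $\tau\le C\,H_\eta(\Dm)$ such that, with probability at least $1-\delta$, Algorithm~\ref{alg:main} has $\hat F^t=F$ and $\PF(\mu^*,P_t)\ge1-\eta$ for all $t>\tau$. In particular, with this probability,
\[
R_\eta=O\left(\frac{1}{\Dm^2}\left[K\ln K+\frac Ns\left(K\ln\frac s\delta+\ln\ln\frac e{\Dm}\right)\right]\right),
\]
and the same bound holds for $R^{\PF}(T)$ for all $T$ simultaneously.
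\end{theorem}
\begin{proof}
Write $\Delta=\Dm$. Let $r^*$ be the least $r$ with $16\epsilon_r<\Delta$, and put $\epsilon=\epsilon_{r^*}$. With probability at least $1-\delta$, the event $\mathcal E$ holds, and so does the conclusion of Lemma~\ref{lm:witness} for phase $r^*$ if that phase is run. We work on this event.

If the algorithm ever commits, then $\hat F=F$ by Lemma~\ref{lm:safe}, and its policy is procedurally fair from then on. Suppose phase $r^*$ is run and starts with $\hat F\ne F$. Some $\hat F_i$ then contains both a favourite and a non-favourite, so $w\ge\Delta$. The audited pair has true difference at least $\Delta-12\epsilon>4\epsilon$, so there is an alarm. In the prune block, each non-favourite's estimate is below a favourite's by at least $\Delta-2\epsilon>2\epsilon$. All non-favourites are therefore deleted.

In every case $\hat F=F$ by the end of phase $r^*$. By Lemma~\ref{lm:safe} there are no later alarms. Every later policy is thus either the committed one or of the form $\Pi((S_i)_i,V)$ with $S_i\subseteq F_i$. By Proposition~\ref{prop:fair}, its score is at least $1-\eta$.

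It remains to count rounds. At every shortlist level $2^\ell\le K\le n_r$, so the shortlist takes at most $4n_r$ rounds. We may take $\tau=\sum_{r\le r^*}(5n_r+n_r'+n_r'')$. Since $2^{r^*}\le32/\Delta$ and $\ln r^*\le2+\ln\ln(e/\Delta)$, summing the geometric series gives
\[
\tau=O\left(\frac1{\Delta^2}\left[\frac NsK\ln\frac s\delta+\frac Ns\ln\ln\frac e\Delta+K\ln\frac{NK}\delta\right]\right).
\]
Finally, $\ln(N/\delta)\le(N/s-1)+\ln(s/\delta)\le(N/s)\ln(s/\delta)$. Hence $\tau=O(H_\eta(\Delta))$.
\end{proof}

To compare with \eqref{eq:old}, take $\eta=1$ and $\delta=(NK)^{-3}$, on any instance with a non-favourite arm. Put $X=K\ln(NKT)/\Dm^2$. Considering $\Dm\le1/T$ and $\Dm>1/T$ separately shows that $\min\{T,H_1(\Dm)\}=O(X)$. Bernoulli's inequality gives $X\le1/\gamma+(\gamma X)^{1/\gamma}$. So, up to a universal constant, our bound (capped at $T$) is at most \eqref{eq:old} for every $T$, $\gamma$ and $\alpha$, and it stays bounded as $T\to\infty$.

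\subsection{Expected Regret}

Algorithm~\ref{alg:main} never undoes a deletion, so its expected regret can be infinite. For $\eta=1$ we avoid this by letting a new profile challenge the current one in each phase. Start from $\hat F_i=[K]$ and, in phase $r$, announce $\hat F$ while doing the following.
\begin{enumerate}
\item Play $\Unif([K])$ for $\lceil K4^r\ln(16NK)\rceil$ rounds. Let $G_i:=\{k:\hat\mu_{i,k}\ge\max_j\hat\mu_{i,j}-2\epsilon_r\}$.
\item If $G\ne\hat F$, name these two profiles $X$ and $Y$ so that some $k\in Y_i\setminus X_i$ exists, and pick $j\in X_i$. Play $\Unif(\{j,k\})$ for $\lceil2\cdot4^r\ln(4\cdot8^r)\rceil$ rounds. Set $\hat F\gets X$ if $\hat\mu_{i,j}-\hat\mu_{i,k}>2\epsilon_r$, and $\hat F\gets Y$ otherwise.
\end{enumerate}

\begin{theorem}\label{thm:exp}
This algorithm satisfies $\EE[R_1]=O\bigl((K\ln(NK)+\ln(1/\Dm))/\Dm^2\bigr)$.
\end{theorem}
\begin{proof}
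Let $r_0$ be the least $r$ with $4\epsilon_r<\Dm$, and let $r\ge r_0$. By Lemma~\ref{lm:block}, with conditional probability at least $7/8$ all estimates in step 1 are $\epsilon_r$-accurate, and then $G=F$. The two estimates in step 2 are $\epsilon_r$-accurate except with probability $8^{-r}$. If $X=F$, the true difference tested exceeds $4\epsilon_r$. If $Y=F$, it is at most $0$. An accurate step 2 thus selects $F$ whenever $F\in\{X,Y\}$.

Let $\pi_r$ be the probability that the profile announced in phase $r$ is wrong. We have shown $\pi_{r+1}\le\pi_r/8+8^{-r}$ for $r\ge r_0$. By induction, $\pi_{r_0+m}\le(m+1)8^{-m}$. Phase $r$ lasts $O(4^r(K\ln(NK)+r))$ rounds. Charging the phases before $r_0$ in full,
\[
\EE[R_1]=O\Bigl(4^{r_0}\sum_{m\ge0}(m+1)2^{-m}\bigl(K\ln(NK)+r_0+m\bigr)\Bigr).
\]
The claim follows from $2^{r_0}\le8/\Dm$.
\end{proof}

\section{Theoretical Results}

\subsection{Impossibility Results}

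We now show that these rates are optimal. All instances in this section's lower bounds have independent Bernoulli rewards.

\begin{definition}[Guarantee]
A nonincreasing function $B:(0,1/4]\to[1,\infty)$ is an \emph{$(\eta,\delta)$-guarantee} of an algorithm if $\PP(R_\eta\le B(\Delta))\ge1-\delta$ for every $\Delta$ and every instance with $\Dm\ge\Delta$. We write $B_0:=B(1/4)$.
\end{definition}

By Theorem~\ref{thm:main}, $CH_\eta$ is a guarantee of Algorithm~\ref{alg:main}. We begin with the cost of identifying a profile, which does not depend on $\eta$.

\begin{lemma}[Identification]\label{lm:ident}
Every $(\eta,\delta)$-guarantee satisfies, for all $\Delta\le1/4$,
\[
B(\Delta)\ge\frac{K-1}{24\Delta^2}\ln\frac{N(K-1)}\delta.
\]
\end{lemma}
\begin{proof}
Let $d=N(K-1)$. For $\omega\in\{0,1\}^d$, indexed by pairs $(i,k)$ with $k\ge2$, let $\PP_\omega$ refer to the means $\mu_{i,1}=1/2$ and $\mu_{i,k}=1/2-\Delta\omega_{i,k}$. These instances have distinct profiles. Put $T=\lfloor2B(\Delta)\rfloor+1\le3B(\Delta)$. Let $E_\omega$ be the event that the profile of $\omega$ is announced in more than half of the first $T$ rounds. These events are disjoint, and $\PP_\omega(E_\omega)\ge1-\delta$.

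Write $\omega'\sim\omega$ if the two vectors differ in one coordinate. By disjointness, $\sum_{\omega\sim\omega'}\PP_{\omega'}(E_\omega)\le\delta$ for each $\omega'$. Summing over $\omega'$ and exchanging the sums, we find an $\omega$ with
\[
\sum_{\omega'\sim\omega}\PP_{\omega'}(E_\omega)\le\delta.
\]
Suppose $\omega'$ differs from $\omega$ at $(i,k)$, and let $J_k$ count the pulls of arm $k$ in $T$ rounds. The relative entropy between Bernoulli laws with means $1/2$ and $1/2-\Delta$ is at most $4\Delta^2$ in either direction. The binary relative entropy satisfies $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. By the chain rule and data processing,
\[
4\Delta^2\,\EE_\omega J_k\ge\mathrm{kl}\bigl(\PP_\omega(E_\omega),\PP_{\omega'}(E_\omega)\bigr)\ge\frac78\ln\frac1{\PP_{\omega'}(E_\omega)}-\ln2.
\]
Sum over the $d$ neighbours and apply Jensen's inequality. As $d/\delta\ge16$,
\[
4\Delta^2NT\ge d\Bigl(\frac78\ln\frac d\delta-\ln2\Bigr)\ge\frac d2\ln\frac d\delta.
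\]
The bound follows from $T\le3B(\Delta)$.
\end{proof}

The remaining terms measure the cost of noticing that a tie is broken. Fix $u\in[N]$. In the \emph{base instance} $\mu^0$, with law $\PP_0$ and profile $F^0$, agents $1,\dots,u$ have mean $1/2$ on every arm. The other agents have mean $1/2$ on arm 1 and $1/4$ elsewhere. Its gap is at least $1/4$. For $i\le u$, $k\ge2$ and $\Delta\le1/4$, the \emph{alternative} with law $\PP_{i,k}$ raises the single mean $\mu_{i,k}$ to $1/2+\Delta$. It has gap $\Delta$ and $F_i=\{k\}$. A \emph{side pull} is a pull of an arm other than 1.

Generate each arm's sequence of reward vectors in advance. Call an event \emph{$(k,m)$-local} if it is determined by the first $m$ vectors of arm $k$, the sequences of the other arms, and the randomness used by the learner and in drawing arms. On such events, $\PP_{i,k}$ has density $L_i$ with respect to $\PP_0$, where $L_i$ is a product of $m$ independent factors $1\pm2\Delta$ with equally likely signs. Hence
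\[
\EE_0L_i^2=(1+4\Delta^2)^m\le e^{4m\Delta^2},\qquad
\EE_0L_i^{-1}=(1-4\Delta^2)^{-m}\le e^{6m\Delta^2}.
\]
By Cauchy--Schwarz, every $(k,m)$-local event $E$ satisfies
\begin{equation}\label{eq:cs}
\PP_{i,k}(E)^2\le e^{4m\Delta^2}\,\PP_0(E),\qquad
\PP_0(E)^2\le e^{6m\Delta^2}\,\PP_{i,k}(E).
\end{equation}

The next lemma bounds the number of side pulls needed to rule out all the alternatives.

\begin{lemma}[Detection]\label{lm:detect}
Let $A$ be an event determined by the first $T$ rounds, on which at most $n$ of those rounds are side pulls. If $\PP_0(A)\ge3/4$, and $\PP_{i,k}(A)\le\delta$ for all $i\le u$ and $k\ge2$, then
\[
n\ge\frac{K-1}{120\Delta^2}\ln\frac u\delta.
\]
\end{lemma}
\begin{proof}
Let $J_k$ count the pulls of arm $k$ in $T$ rounds. Choose $k\ge2$ with $\EE_0[J_k\one_A]\le n/(K-1)$, and put $m=\lfloor4n/(K-1)\rfloor$. The event $A'=A\cap\{J_k\le m\}$ is $(k,m)$-local, and $\PP_0(A')\ge1/2$ by Markov's inequality. The second inequality in \eqref{eq:cs}, together with $\delta\le1/8$, gives
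\[
e^{6m\Delta^2}\ge\frac1{4\delta}\ge\delta^{-1/3}.
\]
Under $\PP_0$, the densities $L_1,\dots,L_u$ are independent with mean 1. Their average $\bar L$ therefore satisfies
\[
\frac38\le\PP_0(A')-\EE_0[\bar L\one_{A'}]\le\frac12\EE_0|\bar L-1|\le\frac12\sqrt{\frac{e^{4m\Delta^2}-1}{u}}.
\]
Thus $e^{4m\Delta^2}\ge1+9u/16\ge u^{1/3}$. Multiplying the two bounds gives $30m\Delta^2\ge\ln(u/\delta)$, and $n\ge(K-1)m/4$.
\end{proof}

Since nearly fair play limits the rate of side pulls, we obtain the converse to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $B$ be an $(\eta,\delta)$-guarantee of any algorithm, and let $\Delta_0:=1/(32\sqrt{B_0})$.
\begin{enumerate}
\item For every $\Delta\le\Delta_0$, we have $B(\Delta)\ge c\,\Delta^{-2}\bigl[K\ln K+\frac NsK\ln\frac s\delta\bigr]$.
\item For every $m\ge2$, all but at most $2\sqrt m$ of the integers $r\le m$ with $2^{-r}\le\Delta_0$ satisfy $B(2^{-r})\ge c\,H_\eta(2^{-r})$.
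\end{enumerate}
\end{theorem}
\begin{proof}
Take $u=\lfloor s\rfloor$. Whatever the true instance, call round $t$ \emph{irregular} if $\hat F^t\ne F^0$ or $\PF(\mu^0,P_t)<1-\eta$. This is determined before the arm of round $t$ is drawn. Let $\sigma$ be the first round at which the number of irregular rounds exceeds $B_0$. The guarantee gives $\PP_0(\sigma<\infty)\le\delta$.

Fix $\Delta\le\Delta_0$ and put $T=\lfloor B_0+B(\Delta)\rfloor+1\le3B(\Delta)$. Under an alternative with gap $\Delta$, every round with a correct announcement is irregular. Since $T-B(\Delta)>B_0$,
\begin{equation}\label{eq:sigma}
\PP_{i,k}(\sigma>T)\le\delta.
\end{equation}
In the base instance, agents other than the first $u$ can use only arm 1, so $\PF(\mu^0,P)\le p_1+u/N$. A round that is not irregular thus has $1-p_1\le\eta+u/N\le2s/N$. Let $M$ count the side pulls in rounds $t\le T$ with $t<\sigma$. Under every instance, $\EE M\le B_0+2sT/N$. By Markov's inequality,
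\begin{equation}\label{eq:M}
\PP\bigl(M>n(\Delta)\bigr)\le\frac18,\qquad\text{where}\quad n(\Delta):=8B_0+48\,\frac sN\,B(\Delta).
\end{equation}
Note that $8B_0\le1/(128\Delta^2)$.

\emph{Part 1.} The event $A=\{\sigma>T,\ M\le n(\Delta)\}$ meets the hypotheses of Lemma~\ref{lm:detect}. Hence $n(\Delta)\ge(K-1)\ln(u/\delta)/(120\Delta^2)$. The term $8B_0$ is at most half of this bound, so
\[
48\,\frac sN\,B(\Delta)\ge\frac{K-1}{240\Delta^2}\ln\frac u\delta.
\]
Here $\ln(u/\delta)\ge\frac23\ln(s/\delta)$, because $u\ge s/2$ and $s/\delta\ge8$. The term $K\ln K$ comes from Lemma~\ref{lm:ident}.

\emph{Part 2.} Let $Z$ be the number of side pulls before round $\sigma$, with $Z=\infty$ if $\sigma=\infty$. The definition of $Z$ does not involve $\Delta$, and $\PP_0(Z<\infty)\le\delta$. For $I\subseteq[0,z]$, the event $\{Z\in I\}$ is $(2,\lfloor z\rfloor)$-local.

Let $\PP^r$ denote $\PP_{1,2}$ with $\Delta=2^{-r}\le\Delta_0$. By \eqref{eq:sigma} and \eqref{eq:M}, $\PP^r(Z\le n(2^{-r}))\ge3/4$. By \eqref{eq:cs}, $\PP^r(Z\le4^r/8)\le(\delta e^{1/2})^{1/2}\le1/2$.

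Call such an $r\le m$ \emph{exceptional} if $n(2^{-r})\le4^r(\ln m)/16$, and put $I_r=(4^r/8,\,4^r(\ln m)/16]$. For exceptional $r$ we have $\PP^r(Z\in I_r)\ge1/4$. Then \eqref{eq:cs} gives
\[
\PP_0(Z\in I_r)\ge\frac1{16}\,m^{-1/4}.
\]
Let $x=(\ln m)/2$. If $x\le1$, all the intervals are empty. Otherwise, any number lies in at most $1+\log_4x\le x\le m^{1/4}$ of them. Thus $\sum_r\PP_0(Z\in I_r)\le\delta m^{1/4}$, and there are at most $16\delta\sqrt m\le2\sqrt m$ exceptional indices.

For every other index, $8B_0\le4^r/128\le4^r(\ln m)/32$ yields
\[
48\,\frac sN\,B(2^{-r})\ge\frac{4^r\ln m}{32}.
\]
Since $r\ge5$, we have $\ln m\ge\ln r\ge\ln\ln(e2^r)$. Combining this with Part 1 completes the proof.
\end{proof}

The same instances show that the single logarithm in Theorem~\ref{thm:exp} is necessary.

\begin{theorem}\label{thm:explower}
Let $B:(0,1/4]\to[1,\infty)$ be nonincreasing. Suppose an algorithm has $\EE[R_1]\le B(\Delta)$ whenever $\Dm\ge\Delta$. Then, for every $\Delta\le1/(192B_0)$,
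\[
B(\Delta)\ge c\,\frac{K\ln(NK)+\ln(1/\Delta)}{\Delta^2}.
\]
\end{theorem}
\begin{proof}
By Markov's inequality, $8B$ is a $(1,1/8)$-guarantee. Lemma~\ref{lm:ident} gives the first term, and also $B(\Delta)\ge1/(96\Delta^2)$.

Put $T=\lceil4B(\Delta)\rceil$, so that $1/(24\Delta^2)\le T\le5B(\Delta)$. Take $u=1$, and let $E$ be the event that $\hat F^t\ne F^0$ in at least half of the first $T$ rounds. Markov's inequality gives $\PP_0(E)\le2B_0/T$ and $\PP_{1,2}(E)\ge1/2$. By \eqref{eq:cs},
\[
e^{4T\Delta^2}\ge\frac T{8B_0}\ge\frac1{192B_0\Delta^2}\ge\frac1\Delta.
\]
Hence $B(\Delta)\ge\ln(1/\Delta)/(20\Delta^2)$.
\end{proof}

\subsection{Learning in the Procedural Core}

\begin{definition}[Procedural Core \cite{CBL}]
A coalition $S\subseteq[N]$ blocks $P$ if some policy $Q$ has $\frac{|S|}N\beta_i(Q)\ge\beta_i(P)$ for all $i\in S$, with one inequality strict. The procedural core consists of the policies that no coalition blocks.
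\end{definition}

Every Nash policy is in the core, and every policy in the core is procedurally fair \cite[Theorems 4 and 5]{CBL}. If all favourites are unique, there is only one procedurally fair policy. In that case Algorithm~\ref{alg:main} with $\eta=1$ commits to the Nash policy after $O(H_1(\Dm))$ rounds, with probability $1-\delta$.

With ties, the algorithm of \cite{CBL} plays a Nash policy except in exploration and mismatch rounds. The proof of \eqref{eq:old} counts both kinds of round, so it also bounds the number of rounds outside the core. Theorem~\ref{thm:main} gives a version of this bound that holds at all horizons at once and has no factor $\ln T$.

\begin{proposition}\label{prop:core}
For each $\gamma\in(0,1)$ there is an algorithm with the following property. With probability at least $1-\delta$, for every $T$, the number of rounds $t\le T$ with $\hat F^t\ne F$ or with $P_t$ not a Nash policy for $F$ is at most
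\[
T^\gamma/\gamma+\bigl(1+C\gamma H_1(\Dm)\bigr)^{1/\gamma}.
\]
\end{proposition}
\begin{proof}
Let $g(t)=(t^\gamma-1)/\gamma$, and reserve the rounds $t\ge2$ with $\lfloor g(t)\rfloor>\lfloor g(t-1)\rfloor$. The increments of $g$ are at most 1, so exactly $\lfloor g(T)\rfloor\le T^\gamma/\gamma-1$ of the first $T$ rounds are reserved. Run Algorithm~\ref{alg:main} with $\eta=1$ on the reserved rounds. In the other rounds, announce its current profile, play a Nash policy for that profile, and ignore the rewards. On the event of Theorem~\ref{thm:main}, the profile is correct once $\tau$ reserved rounds are complete. This holds in every round $t\ge1+(1+\gamma\tau)^{1/\gamma}$.
\end{proof}

The remaining dependence on $T$ is unavoidable, even if announcements are not charged.

\begin{theorem}\label{thm:core}
Take $u=N-1$, $\Delta\le1/4$ and $b<\frac{K-1}{120\Delta^2}\ln\frac{N-1}\delta$. Consider any algorithm, which may know $T$ and $\Delta$. Suppose that on the base instance, with probability at least $3/4$, at most $b$ of its first $T$ policies are outside the core. Then on some instance with $\Dm=\Delta$, with probability greater than $\delta$, at least $T-b$ of these policies are not procedurally fair.
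\end{theorem}
\begin{proof}
In the base instance, arm 1 is a favourite of everyone and is the only favourite of agent $N$. The coalition $[N]$ thus blocks every $P\ne e_1$ by means of $Q=e_1$. Let $A$ be the event that $P_t\ne e_1$ in at most $b$ of the first $T$ rounds. Then $\PP_0(A)\ge3/4$, and at most $b$ side pulls occur on $A$. By Lemma~\ref{lm:detect}, some alternative has $\PP_{i,k}(A)>\delta$. There $F_i=\{k\}$ with $k\ne1$, so $e_1$ is not procedurally fair.
\end{proof}

\begin{corollary}\label{cor:core}
Fix $N$ and $K$. Consider bounds on the number of rounds outside the core, among the first $T$, that hold on every instance with probability at least $7/8$. The algorithm may depend on $T$.
\begin{enumerate}
\item No finite function of $\Dm$ alone is such a bound for all $T$.
\item If $D(T^\gamma+\Dm^{-a})(\ln T)^D$ is such a bound for all large $T$, where $\gamma\in(0,1)$ and $a,D>0$, then $a\ge2/\gamma$.
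\end{enumerate}
\end{corollary}
\begin{proof}
Let $b\ge1$ bound the count on the base instance, whose gap is $1/4$. Apply Theorem~\ref{thm:core} with $\delta=1/8$ and $\Delta=(60b)^{-1/2}$, which is allowed because $\ln8>2$. The bound at gap $\Delta$ must then be at least $T-b$. In Part 1, $b$ and $\Delta$ do not depend on $T$, and we obtain a contradiction as $T\to\infty$. In Part 2, $b=T^{\gamma+o(1)}$, so $T\le T^{\gamma+o(1)}+T^{a\gamma/2+o(1)}$. This forces $a\gamma/2\ge1$.
\end{proof}

\section{Discussion \& Conclusions}

\subsection{The Cost of Equal Voice}

Equal voice is compatible with exploration that never ends. If two arms really are tied for an agent, that agent's share can keep testing them without any unfairness. The cost is speed. Detecting a broken tie can take a factor of order $N/s$ longer, whereas the term $K\ln K$, which pays for sorting out the arms after detection, is unaffected.

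\subsection{Stability as a Design Choice}

The core also asks that shares be used efficiently. An indifferent agent may then be required to support the arm that others prefer, and the learner loses the samples that would reveal whether the indifference is real. A designer can have bounded regret for procedural fairness, but must accept a dependence on the horizon to obtain core stability.

\subsection{Limitations}

Like \eqref{eq:old}, our bounds are stated in terms of the smallest gap, and they are optimal in the worst case over instances with that gap. We have not optimized constants or run experiments. A characterization in terms of all the individual gaps and the overlaps between favourite sets remains open.

\end{document}
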